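# GROWING-HORIZON CONTROL OF MULTICHAIN MARKOV PROCESSES UNDER DOEBLIN'S CONDITION: AVERAGE REWARD CRITERION

Claude

*Autonomous unpublished manuscript*

Two Markov policies based on successive averagings are studied for controlled Markov processes with Borel state space, compact action sets and bounded rewards. We assume continuity in the action and a Doeblin condition that allows periodicity and several ergodic classes. At time $n$ the first policy uses an action optimal for the discount factor $1-1/t_n$, with $t_n$ nondecreasing. Its loss in average reward tends to zero as the starting index grows, in every such process, if and only if $t_n/n$ is bounded away from zero and infinity. The second policy makes one averaging step per stage, with weight $1/(1+\lambda n)$. It has the same property if and only if $\lambda<1$. The usual value-iteration policy is the case $\lambda=1$.

## 1. INTRODUCTION

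Hernández-Lerma [8, Definition 3.8 and Remark 3.13] derives two Markov policies for controlled Markov processes (CMP's) from value iteration (VI) and Baranov's successive averagings [1]. At time $n$, one uses a maximizer of the $n$th VI equation, and the other uses an action optimal for the discount factor $1-1/n$. Both look further ahead as time passes. Both are average optimal under the ergodicity condition of [8], which holds, for instance, if the transition law is majorized by a measure of mass less than 2.

We ask what becomes of these policies when that mass is any finite number. **Can they still be used, and how fast must the horizon grow?** The optimal reward may now depend on the initial state, and an optimal policy need not exist [2]. The appropriate requirement is therefore *tail optimality*: the loss of the policy $(f_N,f_{N+1},\dots)$ should tend to zero as $N\to\infty$, uniformly in the initial state.

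We give two answers for the class of CMP's satisfying Assumptions 2.1 and Doeblin's condition 2.6. This class contains the majorized models, and in particular all those with finitely many states.

(i) Let $f_n$ be optimal for the discount factor $1-1/t_n$, with $t_n$ nondecreasing. These rules are tail optimal throughout the class iff
$$0<\liminf t_n/n\le\limsup t_n/n<\infty$$
(Theorem 4.1). Any other nondecreasing schedule loses the whole reward in some model with at most four states.

(ii) Let $f_n$ be obtained recursively, by one averaging step of weight $1/(1+\lambda n)$ per stage. These rules are tail optimal throughout the class, for all initial functions, iff $\lambda<1$ (Theorem 5.2). The VI policy lies exactly on the boundary, and it fails.

The positive statements hold for any CMP satisfying 2.1 whose normalized discounted values have bounded variation in the discount factor. They also give almost sure convergence of the sample averages.

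For finite state and action sets, the speed in (i) is immaterial, by Blackwell's theorem [3]. Recursions with discount factors tending to 1 go back to Bather [2] and Hordijk and Tijms [10]. Recent multichain results of Lee and Ryu [12] and Wang and Atia [17] concern a single greedy rule, used as a stationary policy, and rely on the finiteness of the set of decision rules. With compact action sets, every discount-optimal stationary policy may be worthless (Example 6.1). The failure of a *fixed* rolling horizon in periodic models is known [6].

For finitely many states, Fainberg [7] and Renault [15] prove that nearly optimal policies exist, but do not identify them with the rules above. Mertens and Neyman [13] use bounded variation to construct nearly optimal strategies in stochastic games. Their discount factor reacts to the observed rewards, and in games the calendar alone does not suffice [4]. We show that for one controller it does suffice, and we determine the admissible monotone schedules.

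### Organization of the paper

Section 2 describes the model. Section 3 contains a verification theorem, which is applied to discount schedules in Section 4 and to recursive averagings in Section 5. The counterexamples are in Section 6. An auxiliary lemma is proved in an appendix (Section 7).

### Terminology and notation

$M(X)$ is the space of bounded measurable functions on $X$, with the supremum norm $\|\cdot\|$. We write $v^+:=\max(v,0)$, and use "iff" and "a.s." in the usual sense.

## 2. PRELIMINARIES

### The control model

Let $(X,A,q,r)$ be a CMP with Borel state and action spaces. The set $\mathbb K$ of admissible pairs $(x,a)$, $a\in A(x)$, is Borel, $q$ is the transition law, and $r$ is the measurable one-step reward. Put $qv(x,a):=\int v(y)\,q(dy\mid x,a)$. The following is assumed throughout.

**2.1 Assumptions.** Each $A(x)$ is nonempty and compact, and $r$ is bounded. The functions $r(x,\cdot)$ and $qv(x,\cdot)$ are continuous on $A(x)$ for all $x\in X$ and $v\in M(X)$.

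Let $\mathbb F$ be the set of measurable $f:X\to A$ with $f(x)\in A(x)$. For $f\in\mathbb F$, write $r_f(x):=r(x,f(x))$ and $q_fv(x):=qv(x,f(x))$. The average reward of a policy $\delta$ and the optimal reward are
$$J(\delta,x):=\liminf_{m\to\infty}m^{-1}\,\mathsf E_x^\delta\sum_{n=0}^{m-1}r(x_n,a_n),\qquad J^*(x):=\sup_\delta J(\delta,x).$$

**2.2 Definition.** Given $f_1,f_2,\ldots\in\mathbb F$, let $\delta^N:=(f_N,f_{N+1},\dots)$. When using $\delta^N$ we label the initial time $N$, so that $x_N=x$ and $a_n=f_n(x_n)$. The sequence $\{f_n\}$ is *tail optimal* if
$$\sup_x\,[J^*(x)-J(\delta^N,x)]\to0\quad\text{as }N\to\infty .$$

### Successive averagings

For real $t\ge1$ define

**2.3** $\qquad Q_tv(x):=\max_{a\in A(x)}\{t^{-1}r(x,a)+(1-t^{-1})\,qv(x,a)\}.$

By the selection theorem in [9], $Q_t$ maps $M(X)$ into itself and the maximum is attained by some $f\in\mathbb F$. The operator $Q_t$ is a contraction with modulus $1-1/t$. Its fixed point $u_t$ (written $u_t^*$ in [8]) is the normalized optimal reward for the discount factor $1-1/t$. Thus

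**2.4** $\qquad r(x,a)+(t-1)\,qu_t(x,a)\le t\,u_t(x)\quad\text{for all }(x,a)\in\mathbb K.$

An action is *$t$-optimal* if it gives equality in 2.4. A rule $f\in\mathbb F$ is $t$-optimal if all its actions are.

An increasing affine change of $r$ does not alter these notions. Except in the examples, we therefore take $0\le r\le1$, so that $0\le u_t\le1$. Let

**2.5** $\qquad V(t):=\sup\Big\{\sum_{i=1}^k\|u_{s_i}-u_{s_{i-1}}\|:\ k\ge1,\ t\le s_0<\dots<s_k\Big\},\quad t\ge1,$

and put $V(t):=V(1)$ for $t<1$.

**2.6 Doeblin's condition** (cf. [11]). There are a finite measure $\nu$ on $X$ and a number $\eta\in(0,1)$ such that $\nu(B)\ge1$ whenever $q(B\mid k)>1-\eta$ for some $k\in\mathbb K$.

If $q(\cdot\mid k)\le\nu_0$ for all $k$, with $\nu_0$ any finite measure, then 2.6 holds with $\nu=2\nu_0$ and $\eta=1/2$. It also holds under the condition $\|q(\cdot\mid k)-q(\cdot\mid k')\|\le2\alpha<2$ of [8], stated in the variation norm. In that case take $\eta=(1-\alpha)/2$ and $\nu=q(\cdot\mid k_0)/\eta$ for any fixed $k_0$.

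**2.7 Lemma.** Condition 2.6 implies $V(1)<\infty$.

Bounded variation is known for finite models with definable data [5]. The proof in the generality needed here is given in Section 7. If $V(1)<\infty$, then $V(t)\to0$ and $u_t$ converges uniformly.

**2.8 Lemma.** (a) If $u_t\to g$ uniformly, then $g(x_n)$ is a supermartingale under every policy, and $J^*\le g$.

(b) Suppose $V(1)<\infty$ and $c>0$. If $s_n,t_n\ge1$ both lie in $[cn,Cn]$ for $n\ge N$, then
$$\sum_{n\ge N}\|u_{s_n}-u_{t_n}\|/n\le K\,V(cN),$$
where $K$ depends only on $C/c$.

*Proof.* (a) Dividing 2.4 by $t$ and letting $t\to\infty$ gives $qg(x,a)\le g(x)$. For fixed $t$, 2.4 also gives
$$\mathsf E\,r(x_n,a_n)\le\mathsf E\,u_t(x_{n+1})+t\,[\mathsf E\,u_t(x_n)-\mathsf E\,u_t(x_{n+1})].$$
Averaging over $n$ yields $J(\delta,x)\le g(x)+\|u_t-g\|$. Now let $t\to\infty$.

(b) Take an integer $K$ with $2^K\ge2C/c$. The terms with $2^iN\le n<2^{i+1}N$ contribute at most $V(c2^iN)-V(c2^{i+K}N)$. Sum over $i\ge0$. □

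## 3. A VERIFICATION THEOREM

Both positive results will follow from the next theorem.

**3.1 Theorem.** Suppose $V(1)<\infty$, and let $g:=\lim u_t$. Let $t_n\ge1$ be nondecreasing, with $cn\le t_n\le Cn$ for some $c,C>0$. Let $f_n\in\mathbb F$ and $y_n\in M(X)$, with $0\le y_n\le1$, and put
$$P_n:=q_{f_n},\qquad \xi_n:=\|y_n-t_n^{-1}r_{f_n}-(1-t_n^{-1})P_ny_n\|.$$
Assume that

**3.2** $\qquad\sum_n\|y_{n+1}-y_n\|<\infty,\qquad\sum_n\|y_n-u_{t_n}\|/n<\infty,\qquad\sum_n\xi_n<\infty.$

Then:

(a) Under each $\delta^N$, the sample averages of the rewards converge a.s. to $G:=\lim g(x_n)$.

(b) $J^*=g$, and $\{f_n\}$ is tail optimal.

(c) If $g$ is constant, every $\delta^N$ is optimal.

*Proof.* The limit $G$ exists by Lemma 2.8(a). Finitely many stages do not affect (a), so we consider only indices with $t_n\ge2$. The first two series in 3.2 show that $y_n\to g$ uniformly. Define
$$d_n:=y_n-u_{t_n/2},\qquad Z_n:=y_n+d_n .$$
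Then $\|d_n\|\le1$ and $Z_n\to g$ uniformly. Since $t_n$ is monotone, $\sum\|d_{n+1}-d_n\|$ and $\sum\|Z_{n+1}-Z_n\|$ are finite. By 3.2 and Lemma 2.8(b), so is $\sum\|d_n\|/t_n$.

*Step 1: the policy nearly preserves $g$.* Writing $t=t_n$, we have
$$r_{f_n}+(t-1)P_ny_n\ge ty_n-t\xi_n,\qquad r_{f_n}+(t/2-1)P_nu_{t/2}\le(t/2)\,u_{t/2}.$$
Subtraction eliminates the reward. Dividing by $t/2$, we obtain

**3.3** $\qquad P_nZ_n\ge Z_n-\gamma_n,\quad\text{where }\gamma_n:=2\|d_n\|/t_n+2\xi_n\text{ is summable.}$

Hence $\mathsf E\,Z_{n+1}(x_{n+1})\ge\mathsf E\,Z_n(x_n)-\gamma_n-\|Z_{n+1}-Z_n\|$. Also $\|Z_N-g\|\le\sum_{n\ge N}\|Z_{n+1}-Z_n\|$. Therefore, under $\delta^N$,

**3.4** $\qquad\mathsf E\,G\ge g(x)-\sum_{n\ge N}\big(\gamma_n+2\|Z_{n+1}-Z_n\|\big).$

*Step 2: a martingale estimate.* Let $H_n\ge0$ be functions in $M(X)$, and $b_n\ge0$ numbers, such that
$$\sum\|H_{n+1}-H_n\|<\infty,\qquad P_nH_n\ge H_n-b_n,\qquad\sum b_n\|H_n\|<\infty .$$
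We claim that $\sum[H_n(x_{n+1})-P_nH_n(x_n)]$ converges a.s. Indeed,
$$(P_nH_n)^2\ge H_n^2+2H_n(P_nH_n-H_n)\ge H_n^2-2b_n\|H_n\|.$$
So the $n$th martingale difference has second moment at most
$$\mathsf E\,H_{n+1}^2(x_{n+1})-\mathsf E\,H_n^2(x_n)+\|H_{n+1}^2-H_n^2\|+2b_n\|H_n\| .$$
These quantities have bounded partial sums, which proves the claim.

Apply the claim first to $H_n=Z_n+1$, with $b_n=\gamma_n$. Next, the definition of $\xi_n$ gives

**3.5** $\qquad\|y_n-P_ny_n-t_n^{-1}(r_{f_n}-P_ny_n)\|=\xi_n,\quad\text{so}\quad\|y_n-P_ny_n\|\le t_n^{-1}+\xi_n .$

By 3.3 and 3.5, the claim also applies to $H_n=d_n+\|d_n\|$, with $b_n=\gamma_n+\xi_n+1/t_n$. Since $y_n=Z_n-d_n$, the series $\sum[y_n(x_{n+1})-P_ny_n(x_n)]$ converges a.s.

*Step 3: the rewards.* Write $(y_n-P_ny_n)(x_n)$ as
$$[y_n(x_n)-y_{n+1}(x_{n+1})]+(y_{n+1}-y_n)(x_{n+1})+[y_n(x_{n+1})-P_ny_n(x_n)].$$
The first terms telescope, and $y_n(x_n)\to G$. The second terms are absolutely summable, and the third were treated in Step 2. Hence, by 3.5,
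$$\sum_n t_n^{-1}\,[r(x_n,a_n)-P_ny_n(x_n)]\quad\text{converges a.s.}$$
Kronecker's lemma and the bound $t_m\le Cm$ give
$$m^{-1}\sum_{n\le m}[r(x_n,a_n)-P_ny_n(x_n)]\to0\quad\text{a.s.}$$
By 3.5 again, $P_ny_n(x_n)\to G$. This proves (a).

Bounded convergence now gives $J(\delta^N,x)=\mathsf E\,G$. Parts (b) and (c) follow from 3.4 and Lemma 2.8(a). □

The lower bound on $t_n$ makes the drift in 3.3 summable. The upper bound is used in Step 3, where the preserved value is converted into reward.

## 4. DISCOUNT SCHEDULES

In this section $t_n\ge1$ is a nondecreasing sequence and $f_n\in\mathbb F$ is any $t_n$-optimal rule. The choice $t_n=n$ gives the policy $\delta'$ of [8, Remark 3.13].

**4.1 Theorem.** (a) Suppose that 2.6 holds or, more generally, that $V(1)<\infty$. If $cn\le t_n\le Cn$ for some $c,C>0$, then all the conclusions of Theorem 3.1 hold. Moreover, whenever $t_N\ge2$,
$$\sup_x\,[J^*(x)-J(\delta^N,x)]\le K'\,V(cN/2),$$
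where $K'$ depends only on $c$ and $C$.

(b) Suppose that $\liminf t_n/n=0$ or $\limsup t_n/n=\infty$. Then there is a CMP satisfying 2.1 and 2.6, with at most four states and $0\le r\le2$, and a state $x$ such that
$$J^*(x)\ge1,\qquad J(\delta^N,x)=0$$
for every $N$ and every choice of the rules $f_n$.

*Proof.* (a) Take $y_n=u_{t_n}$ in Theorem 3.1. Then $\xi_n=0$ and 3.2 holds. In 3.4 we have $\sum_{n\ge N}\|Z_{n+1}-Z_n\|\le3V(t_N/2)$, and Lemma 2.8(b) bounds $\sum_{n\ge N}\gamma_n$ by a multiple of $V(cN/2)$.

(b) See Examples 6.1 and 6.2. □

### Approximating models

As in [8, Sections 4 and 5], the rules may be computed from CMP's $(X,A,q_n,r_n)$ that approach the true one. These need only satisfy 2.1. Put
$$\varrho(n):=\sup_k|r_n(k)-r(k)|,\qquad\pi(n):=\sup_k\|q_n(\cdot\mid k)-q(\cdot\mid k)\|,$$
using the variation norm in the second expression.

**4.2 Corollary.** Assume the hypotheses of Theorem 4.1(a), but let $f_n$ be $t_n$-optimal for the $n$th model. If $\sum[\varrho(n)+n\pi(n)]<\infty$, the conclusions of Theorem 3.1 hold for the true model.

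*Proof.* Take $y_n=u_{t_n}$. For any fixed rule, the averaging operators of the two models differ at $y_n$ by at most $\epsilon_n:=\varrho(n)/t_n+\pi(n)$. Their optimal fixed points therefore differ by at most $t_n\epsilon_n$. Thus $\xi_n\le(2t_n+1)\epsilon_n$, which is summable. □

### Constant optimal reward

If the limit is constant, optimality in expectation requires neither bounded variation nor the lower bound on $t_n/n$.

**4.3 Proposition.** Suppose that $u_t$ converges uniformly to a constant $j$, that $t_n\to\infty$, and that $t_n=O(n)$. Then every $\delta^N$ is optimal, with reward $j$.

*Proof.* Put $v_t:=tu_t$. If $s\le t$ and $f$ is $s$-optimal, then 2.4 gives
$$v_t-v_s\ge(1-1/t)\,q_f(v_t-v_s)+(1/s-1/t)\,q_fv_s .$$
Taking infima, we get $v_t-v_s\ge(t-s)\inf u_s$. Under $\delta^N$,
$$\mathsf E\,r(x_n,a_n)=\mathsf E\,[v_{t_n}(x_n)-v_{t_n}(x_{n+1})+u_{t_n}(x_{n+1})].$$
Hence the expected reward over $N\le n<m$ is at least
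$$-t_m\sup u_{t_m}+\sum_{n=N}^{m-1}(t_{n+1}-t_n+1)\inf u_{t_n}=jm+o(m+t_m).$$
Lemma 2.8(a) completes the proof. □

## 5. RECURSIVE AVERAGINGS

The policies of Section 4 require solving a discounted problem at each stage. We now replace that solution by a single application of $Q_t$. Fix $\lambda>0$ and $y_0\in M(X)$, and let

**5.1** $\qquad t_n:=1+\lambda n,\qquad y_n:=Q_{t_n}y_{n-1},\qquad n\ge1.$

Let $f_n\in\mathbb F$ attain the maximum that defines $y_n$. The functions $h_n:=t_ny_n$ satisfy
$$h_n=\max_a\{r+\beta_n\,qh_{n-1}\},\qquad\beta_n=\frac{n}{n+1/\lambda-1}.$$
For $\lambda=1$ this is VI, and $\{f_n\}$ is the policy of [8, Definition 3.8]. For $\lambda<1$ it is a discounted-like scheme of the kind considered in [10], [12] and [8, 5.11]. Here, however, $\sum(1-\beta_n)$ diverges, whereas [8] requires it to converge.

**5.2 Theorem.** (a) Suppose that 2.6 holds or, more generally, that $V(1)<\infty$. If $0<\lambda<1$, then for every $y_0$ and every choice of maximizers,
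$$\sum_n\|y_n-y_{n-1}\|<\infty,$$
and all the conclusions of Theorem 3.1 hold.

(b) There are a CMP with three states and two actions, and a function $y_0$, such that $J^*=0$ and $J(\delta^N,x)\le-1/12$ for all $\lambda\ge1$, all $N$ and $x$, and every choice of maximizers.

*Proof.* Part (b) is Example 6.3. For (a), a common affine change of $r$ and $y_0$ lets us assume that both take values in $[0,1]$. Put $\Delta_n:=y_n-y_{n-1}$ and $P_n:=q_{f_n}$. Since $\xi_n\le\|\Delta_n\|$, it suffices to verify the first two conditions in 3.2.

*Step 1: distance to the fixed points.* This step adapts an estimate of Neyman [14]. Put $e_n:=\|y_n-u_{t_n}\|$ and $c_n:=\|u_{t_n}-u_{t_{n-1}}\|$, with $t_0=1$. By contraction, $e_n\le(1-1/t_n)(e_{n-1}+c_n)$, that is,
$$e_n/(\lambda n)\le e_{n-1}-e_n+c_n .$$
Hence $\sum e_n/n<\infty$.

*Step 2: a relation for the increments.* With $\theta:=1/\lambda>1$, equation 5.1 reads

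**5.3** $\qquad(n+\theta)\,y_n=\max_a\{\theta r+n\,qy_{n-1}\}.$

Define
$$w_n:=(n+1)y_n-ny_{n-1}=y_n+n\Delta_n=y_{n-1}+(n+1)\Delta_n .$$
Subtract 5.3 at $n$ from 5.3 at $n+1$, using first $f_n$ and then $f_{n+1}$ in both. This gives

**5.4** $\qquad P_nw_n\le w_{n+1}+(\theta-1)\Delta_{n+1}\le P_{n+1}w_n .$

*Step 3: comparison functions.* For $\mu\in\{1/2,2\}$ put
$$U_n:=u_{1+\lambda\mu n},\qquad Y_n:=\frac{y_n-\mu U_{n+1}}{1-\mu},\qquad z_n:=\|Y_n-y_n\| .$$
By 2.4, $\theta r_{f_n}+\mu nP_nU_n\le(\mu n+\theta)U_n$. Subtracting this from 5.3 and dividing by $n$, we obtain

**5.5** $\qquad(1-\mu)P_nY_{n-1}\ge(1-\mu)Y_n-b_n,$

where
$$b_n:=\mu\|U_{n+1}-U_n\|+\theta\|y_n-U_n\|/n .$$
Note that $z_n\le2\|y_n-U_{n+1}\|$. Thus Step 1 and Lemma 2.8(b) give $\sum b_n<\infty$ and $\sum z_n/n<\infty$.

*Step 4: the negative part of $\Delta_n$.* Take $\mu=1/2$, so that $P_nY_{n-1}\ge Y_n-2b_n$. Let $m_n:=\|(Y_{n-1}-w_n)^+\|$. The left inequality in 5.4 gives
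$$w_{n+1}-Y_n+(\theta-1)\Delta_{n+1}\ge-m_n-2b_n .$$
Substituting $\Delta_{n+1}=[(w_{n+1}-Y_n)+(Y_n-y_n)]/(n+2)$, we find
$$\Big(1+\frac{\theta-1}{n+2}\Big)m_{n+1}\le m_n+2b_n+\frac{(\theta-1)z_n}{n+2}.$$
Because $\theta>1$, summation gives $\sum m_{n+1}/(n+2)<\infty$. Since $-\Delta_{n+1}\le(m_{n+1}+z_n)/(n+2)$, it follows that $\sum\|(-\Delta_n)^+\|<\infty$.

*Step 5: the positive part of $\Delta_n$.* Take $\mu=2$, so that $P_{n+1}Y_n\le Y_{n+1}+b_{n+1}$. Let $M_n:=\|(w_n-Y_n)^+\|$. The right inequality in 5.4, together with $\Delta_{n+1}=(w_{n+1}-y_{n+1})/(n+1)$, gives
$$\Big(1+\frac{\theta-1}{n+1}\Big)M_{n+1}\le M_n+b_{n+1}+\frac{(\theta-1)z_{n+1}}{n+1}.$$
Thus $\sum M_n/n<\infty$. Since $\Delta_n\le(M_n+z_n)/n$, we get $\sum\|\Delta_n^+\|<\infty$.

Both conditions are verified, and Theorem 3.1 applies. □

## 6. COUNTEREXAMPLES

All three examples have finitely many states, so 2.6 holds with the counting measure.

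In the first two, state $0$ is absorbing with reward $0$, and $\varepsilon_k:=20^{-k}$ for $k\ge1$. Each infinite family of actions is indexed by integers $k$ and by $\infty$, with the topology of the one-point compactification. Assumptions 2.1 then hold.

Suppose that an action at $x$ has reward $r$ and leaves $x$ with probability $p$. Let $\bar u$ be the conditional mean of $u_t$ at the new state, given that $x$ is left. With $\kappa:=t-1$, inequality 2.4 becomes
$$u_t(x)\ge\frac{r+\kappa p\,\bar u}{1+\kappa p}.$$
We call the right side the *score* of the action. The $t$-optimal actions are those of highest score.

### A horizon that grows too slowly

**6.1 Example.** Let $\liminf t_n/n=0$. Choose $n_1<n_2<\cdots$ such that
$$T_k:=\max\{t_{n_k},k\}\le\varepsilon_kn_k/k,$$
and put $\ell_k:=\varepsilon_k/(4T_k)$, a decreasing sequence.

The states are $0$ and $1$. In state $1$, action $k$ pays $1+\varepsilon_k$ and leads to $0$ with probability $\ell_k$. Action $\infty$ pays $1$ and stays in $1$, so $J^*(1)\ge1$.

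For $t\le T_k$, the score of action $k$ is at least
$$(1+\varepsilon_k)(1-\varepsilon_k/4)>1+\varepsilon_{k+1}.$$
Hence only actions $j\le k$ can be $t$-optimal. Under $\delta^N$, the probability of still being in state $1$ at time $n_k$ is therefore at most $\exp[-(n_k-N)\ell_k]$. This tends to $0$, since $n_k\ell_k\ge k/4$. Thus $J(\delta^N,1)=0$.

Since $T_k\to\infty$, action $\infty$ is never $t$-optimal. So every discount-optimal stationary policy also earns $0$ in this model, although by Theorem 4.1(a) the same rules are tail optimal along a linear schedule.

### A horizon that grows too fast

In the next example the controller keeps giving up a good state for a slightly better one. The journey is short compared with its horizon, but long compared with the elapsed time.

**6.2 Example.** Let $\limsup t_n/n=\infty$, and put $\zeta_k:=\varepsilon_{k+1}/16$. Choose $n_1<n_2<\cdots$ recursively so that $T_k:=t_{n_k}$ satisfies
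$$T_k-1\ge k^2n_k/\zeta_k,\qquad T_{k+1}-1\ge t_{kn_k}/\zeta_k .$$
Put $p_k:=1/(k^2n_k)$ and $\ell_k:=1/(T_k-1)$.

The states are $0,W,S_0,S_1$, and $S_k$ means $S_{k\bmod2}$. The actions are as follows; any remaining probability is that of staying in the same state.

- In $S_k$, the action *stay $k$* pays $1+\varepsilon_k$ and leads to $0$ with probability $\ell_k$.
- In both $S_0$ and $S_1$, *stay $\infty$* pays $1$ and does not move, while *leave* pays $0$ and leads to $W$.
- In $W$ all actions pay $0$. The action *try $k$* leads to $S_{k+1}$ with probability $p_k(1-\zeta_k)$ and to $0$ with probability $p_k\zeta_k$. The action *try $\infty$* does not move.

Clearly $J^*(S_i)\ge1$ and $u_t(S_i)\ge1$. The scores of *stay $k$*, *leave* and *try $k$* are, respectively,
$$\frac{1+\varepsilon_k}{1+\kappa\ell_k},\qquad(1-1/t)\,u_t(W),\qquad(1-\zeta_k)\,\frac{\kappa p_k}{1+\kappa p_k}\,u_t(S_{k+1}).$$

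*(A) If $t\ge T_k$, no action try $j$ with $j<k$ is $t$-optimal.*

For such $t$, every *stay $j$* with $j\le k$ has score less than $1$. At a state where $u_t$ is maximal, an optimal action must be of type *stay*, since all other scores are below $\max u_t$. Hence $u_t\le1+\varepsilon_{k+1}=1+16\zeta_k$. Since $\kappa p_k\ge1/\zeta_k$, the action *try $k$* gives
$$u_t(W)\ge(1-\zeta_k)^2\,u_t(S_{k+1})\ge1-2\zeta_k .$$
For $j<k$, the score of *try $j$* is at most $(1-20\zeta_k)(1+16\zeta_k)<1-4\zeta_k$. This proves (A).

*(B) If $T_k\le t\le t_{kn_k}$, the only $t$-optimal action in $S_k$ is leave.*

Here $\kappa\ell_{k+1}\le\zeta_k$, so $u_t(S_{k+1})\ge(1-\zeta_k)(1+\varepsilon_{k+1})$. Also $1/t\le\zeta_k$. Therefore *leave* has score at least
$$(1-\zeta_k)^4(1+16\zeta_k)\ge1+8\zeta_k .$$
Every *stay* action available in $S_k$ has score at most $1+\varepsilon_{k+2}<1+\zeta_k$. This proves (B).

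Now fix $N$, and take $k\ge2$ with $n_{k-1}\ge N$. By (B), a process that is in $S_{k-1}=S_{k+1}$ at time $n_{k-1}$ leaves it. To be in $S_{k+1}$ at a later time, it must enter from $W$ through some *try $j$* with $j\equiv k\pmod2$. By (A), $j\ge k-1$, and hence $j\ge k$. The probability of such an entry by time $kn_k$ is at most $kn_kp_k=1/k$.

By (B) again, during $n_k\le n\le kn_k$ rewards are earned only in $S_{k+1}$. The expected total reward up to time $kn_k$ is thus at most
$$2n_k+2kn_k/k=4n_k .$$
Dividing by the number $kn_k-N+1$ of stages and letting $k\to\infty$, we get $J(\delta^N,x)=0$ for all $x$.

### The value-iteration policy

**6.3 Example.** Let $X=\mathbb Z/3\mathbb Z$. The action *step* pays $0$ and moves $x$ to $x+1$. The action *jump* pays $-1$ and moves $x$ to $x+1$ or $x+2$, each with probability $1/2$. Then $J^*=0$. Let $y_0(0)=3$ and $y_0(1)=y_0(2)=0$.

Let $\lambda\ge1$. Put $B_n:=\prod_{k=1}^nt_k/(t_k-1)$, with $B_0:=1$, and set $H_n:=B_ny_n$ and $\omega_n:=B_n/t_n$. Then 5.1 becomes
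$$H_n=\max_a\{\omega_nr+qH_{n-1}\},$$
with
$$\omega_1=1/\lambda\le1,\qquad\frac{\omega_{n+1}}{\omega_n}=\frac{1+\lambda n}{\lambda(n+1)}\le1 .$$
If $x+n\equiv0$, then $H_n(x)=3$. If $x+n\equiv2$, write $H_n(x)=3-D_n$. Then $D_0=3$ and
$$D_n=\min\{D_{n-1},\ \omega_n+D_{n-1}/2\},$$
where the two entries correspond to *step* and *jump*.

We have $D_0>2\omega_1$. If $D_{n-1}>2\omega_n$, the second entry is strictly smaller, and $D_n>2\omega_n\ge2\omega_{n+1}$. By induction, *jump* is the unique maximizer whenever $x+n\equiv2$.

Under $\delta^N$, the residue $x_n+n$ increases by $2$ with probability at least $1/2$ at each stage, whichever action is used. So, with probability at least $1/4$, it equals $2$ at least once in any three consecutive stages. Hence $J(\delta^N,x)\le-1/12$.

## 7. APPENDIX: Proof of Lemma 2.7

We examine the states where the difference of two discounted values is nearly maximal, as in the comparison arguments of [16]. Put $L:=3/\eta$. Fix $1\le s<t$, and let $\varepsilon:=1/s-1/t$ and $\Delta:=u_s-u_t$.

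(a) *Nearly maximal sets are large.* For each $(x,a)$, the expression maximized in $Q_su_s$ exceeds the one maximized in $Q_tu_t$ by
$$\varepsilon(r-qu_t)+(1-1/s)\,q\Delta .$$
Hence $\|\Delta\|\le s\varepsilon$. Using an $s$-optimal or a $t$-optimal rule, we then see that each of the functions $w=\Delta$ and $w=-\Delta$ satisfies $w\le q_fw+2\varepsilon$ for some $f\in\mathbb F$.

Choose $x$ with $w(x)>\sup w-\varepsilon$. Then $q_f(\sup w-w)(x)<3\varepsilon$. Markov's inequality and 2.6 give

**7.1** $\qquad\nu\{w\ge\sup w-L\varepsilon\}\ge1\quad\text{for }w=\pm\Delta .$

(b) *A comparison of three horizons.* Let $1\le\sigma\le s$, and put
$$d:=\sup\Delta,\qquad\Gamma:=d-\Delta\ge0,\qquad\tau:=\frac{s-\sigma}{t-s}.$$
Let $P:=q_f$, where $f$ is $s$-optimal. Subtracting the equality in 2.4 at $s$ from the inequalities at $\sigma$ and at $t$, we obtain
$$\sigma(u_\sigma-u_s)-(\sigma-1)P(u_\sigma-u_s)\ge(s-\sigma)(u_s-Pu_s)\ge\tau\,[t\Delta-(t-1)P\Delta].$$
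Consequently the function $z:=u_\sigma-u_s-\tau(d-t\Gamma/\sigma)$ satisfies
$$\sigma z-(\sigma-1)Pz\ge\tau(t/\sigma-1)P\Gamma\ge0 .$$
Taking infima gives $z\ge0$. If $d>0$, it follows that on the set $E:=\{\Gamma\le L\varepsilon\}$ we have $u_\sigma-u_s\ge-\tau tL\varepsilon/\sigma$, that is,

**7.2** $\qquad u_\sigma+L/\sigma\ge u_s+L/s\quad\text{on }E,\text{ for all }\sigma\in[1,s].$

(c) *Downward variation.* Take $1\le s_0<\dots<s_k$, and define
$$\psi_i:=\min_{j\le i}\,(u_{s_j}+L/s_j),\qquad d_i:=\sup\,(u_{s_i}-u_{s_{i+1}}).$$
The functions $\psi_i$ are nonincreasing in $i$ and take values in $[0,1+L]$.

Suppose $d_i>0$, and apply (b) with $s=s_i$ and $t=s_{i+1}$. On $E$, inequality 7.2 gives $\psi_i=u_s+L/s$, and therefore
$$\psi_i-\psi_{i+1}\ge\Delta+L\varepsilon\ge d_i .$$
By 7.1, $\nu(E)\ge1$. Integrating with respect to $\nu$ and summing over $i$, we get
$$\sum_id_i^+\le D:=(1+L)\,\nu(X).$$

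(d) *Upward variation.* Since $0\le u_t\le1$, part (c) gives $\sum_i(u_{s_{i+1}}-u_{s_i})^+\le1+D$ at every state. By 7.1 applied to $-\Delta$,
$$\|(u_{s_{i+1}}-u_{s_i})^+\|\le L\Big(\frac1{s_i}-\frac1{s_{i+1}}\Big)+\int(u_{s_{i+1}}-u_{s_i})^+\,d\nu .$$
Summing over $i$ and adding (c), we conclude that
$$V(1)\le D+L+(1+D)\,\nu(X)<\infty.\qquad\square$$
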